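\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Cfb}{C^{\mathrm{fb}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title{Tightness of the Reverse Directed Information Bound for Input-Driven Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
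\maketitle

\begin{abstract}
This paper asks when the dynamic programming lower bound $R$ of Rameshwar and Kashyap equals the capacity $C$ of an input-driven finite-state channel with a strongly connected state graph. We give a necessary and sufficient condition, and show that for rational transition probabilities it is decidable whether $R$ equals the feedback capacity. We then divide all discrete memoryless channels into two classes by a single-letter test. For a channel in the first class, under any irreducible finite-state input constraint, $R$ equals the capacity only if it equals the feedback capacity; tightness is thus decidable if the channel is rational. For each channel in the second class, no algorithm decides whether $C=R$, even for mixing constraints of finite type. For one fixed memoryless channel with three inputs and two outputs, we deduce that it is undecidable whether the capacity under an irreducible finite-type constraint exceeds a given rational number, although this capacity can be computed to any accuracy.
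\end{abstract}

\section{Introduction}

A finite-state channel (FSC) is input-driven if its state is updated deterministically by its inputs. Discrete memoryless channels (DMCs) with runlength-limited (RLL) or other finite-state input constraints are the standard examples. Their capacity $C$ is a multi-letter limit that is rarely known exactly. Rameshwar and Kashyap \cite{RK} bounded it from below by keeping only the reverse directed part of the mutual information. Their bound, which we call $R$, is the value of a dynamic program (DP), and it generalizes a bound of Zehavi and Wolf \cite{ZW}. They noted that it is tight for noiseless channels.

In this paper, we ask for which channels $C=R$, and whether this can be read off from the description of the channel. Existing methods address particular cases. They include asymptotic expansions for the constrained binary symmetric channel (BSC) and binary erasure channel (BEC) \cite{HM}, \cite{LH}, and dual upper bounds \cite{VA}, \cite{Tha}, \cite{HSPKS}. On the negative side, Elkouss and P\'erez-Garc\'ia \cite{EP} embedded probabilistic automata in the hidden, randomly evolving state of an FSC, and showed that the capacity of general FSCs cannot even be approximated. Majumdar \cite{Maj} addresses the undecidability of exact thresholds for the feedback capacity of unifilar FSCs. Neither work covers the non-feedback capacity of a DMC with an irreducible input constraint, which can always be approximated.

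The key observation is that, if $C=R$, the decoder can predict the output of the DP-optimal input using a finite graph, that is, a $Q$-graph in the sense of \cite{SPP}. Tightness then becomes a control problem, in which the encoder tries to steer this predictor into making poor predictions. With feedback, the encoder sees the state of the predictor, and the problem is a finite DP of the kind used in \cite{HSAP}. Without feedback, the encoder steers blindly.

Our main result identifies exactly the DMCs on which this blindness matters. If any one of three single-letter conditions fails, then $C=R$ implies that the feedback capacity also equals $R$, and tightness is decidable for rational channels. If all three hold, tightness is undecidable. As in \cite{EP}, we reduce from probabilistic automata \cite{CL}, \cite{MHC}. Here, however, the channel has no hidden state: the automaton resides in the optimal output distribution. We know of no earlier undecidability result for the capacity of a DMC with a finite-type input constraint.

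Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:DP} derives the control problem, which Section~\ref{sec:ex} illustrates on RLL constraints and on a ternary channel. Section~\ref{sec:proofs} proves the main results, and Section~\ref{sec:conc} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Alphabets are finite and logarithms are to base $2$. We write $x^n$ for $(x_1,\ldots,x_n)$, $D(\cdot\|\cdot)$ for relative entropy, and $h_b$ for the binary entropy function. A channel is \emph{rational} if its transition probabilities are rational.

\subsection{Channel Model}

An \emph{input-driven FSC} has a finite state set $\sS$ and, for each $s\in\sS$, a nonempty set of permitted inputs in $\sX$. A permitted input $x$ moves the state to $f(s,x)$ and produces an output with law $W_{s,x}$ on $\sY$, independently of the past. We view $(s,x)$ as an edge from $s$ to $f(s,x)$. \emph{Throughout, this graph is strongly connected, and the initial state is known at both ends.}

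If $W_{s,x}=W_x$ for a DMC $W$, we call the labelled graph a \emph{constraint}; constraints are thus irreducible by convention. A constraint is \emph{mixing} if its graph is aperiodic. It is of \emph{finite type} if, for some $m$, the last $m$ inputs determine the state; it is then specified by finitely many forbidden words \cite{LM}.

A \emph{strategy} $\phi$ of length $n$ from $s$ selects each permitted input $x_t$, $t\le n$, as a function of $y^{t-1}$. Its output law on $\sY^n$ is denoted $W_\phi$. A path $\bp$ is a strategy that ignores the outputs. A path or strategy is \emph{closed} if it always ends at its initial state. Strong connectivity gives a constant $n_0$ with the following \emph{closing property}: all paths of length $n$ from $s$ extend to closed paths of one common length $n'\le n+n_0$. (Take $n'$ to be a suitable multiple of the period.) Strategies can therefore be closed in the same way.

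Let $C_n(s)$ and $\Cfb_n(s)$ be the capacities of the DMCs whose inputs are, respectively, the paths and the strategies of length $n$ from $s$. The capacity and the feedback capacity are
\[
C=\lim_{n\to\infty}\frac{C_n(s)}{n},\qquad \Cfb=\lim_{n\to\infty}\frac{\Cfb_n(s)}{n}.
\]
The limits exist and are achievable because closed paths and strategies can be concatenated freely, and they do not depend on $s$. With $C_n=\max_s C_n(s)$, we have
\begin{equation}\label{eq:approx}
\frac{C_n}{n+n_0}\le C\le\frac{C_n+\log|\sS|}{n}.
\end{equation}
The lower bound is the closing property. The upper bound holds because each block of $n$ uses, together with its initial state, conveys at most $C_n+\log|\sS|$ bits. So $C$ is computable to any accuracy for rational channels.

\subsection{The Reverse Directed Information Bound}

The bound of \cite{RK} is $C\ge R$, where
\[
R=\lim_{n\to\infty}\ \max_{\{P(x_t|s_{t-1})\}}\frac1n\sum_{t=1}^n I(X_t;Y_t\mid X^{t-1}).
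\]
For a probability law $\mu$ on edges, let $\mu(s)=\sum_x\mu(s,x)$, $q_s=\sum_x\mu(x|s)W_{s,x}$ and $\cI(\mu)=I(X;Y|S)$. For any laws $\tilde q_s$ on $\sY$,
\begin{multline}\label{eq:golden}
\sum_{s,x}\mu(s,x)D(W_{s,x}\|\tilde q_s)\\
=\cI(\mu)+\sum_s\mu(s)D(q_s\|\tilde q_s).
\end{multline}
Call $\mu$ a \emph{circulation} if $S$ and $f(S,X)$ have the same law. Then
\begin{equation}\label{eq:R}
R=\max\{\cI(\mu):\mu\text{ is a circulation}\}.
\end{equation}
Indeed, the $t$-th term in the definition of $R$ is $\cI(\mu_t)$, where $\mu_t$ is the law of the $t$-th edge. The function $\cI$ is concave and continuous, and limit points of the averages $\frac1n\sum_t\mu_t$ are circulations. This gives ``$\le$''. The support of a circulation splits into disjoint strongly connected components, over which $\cI$ averages. So some maximizer has strongly connected support, and running its Markov chain gives ``$\ge$''.

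\begin{definition}
An \emph{optimal input} is a maximizer $\mu$ in \eqref{eq:R} with strongly connected support. We write $\sS_\mu$ for the set of states that it visits, and $Q_s^n$ for the law of $Y^n$ when the Markov input $\mu(x|s)$ is started at $s\in\sS_\mu$.
\end{definition}

\subsection{Subchannels and Slack}\label{sec:slack}

Let $W$ be a DMC and let $A\subseteq\sX$ be nonempty. Write $T(A)$ for the set of outputs that inputs in $A$ can produce, and $C(A)$ for the capacity of $W$ restricted to $A$. We use the following facts \cite[Sec.~4.5]{Gal}. The capacity-achieving output law $q_A$ is unique, and its support is $T(A)$. An input law on $A$ with output law $q$ achieves capacity if and only if $D(W_x\|q)$ is maximal over $A$ at every $x$ in its support; this maximum is then $C(A)$.

The \emph{slack} of an input $x\in\sX$ against $A$ is
\[
\sigma(x,A)=D(W_x\|q_A)-C(A).
\]
It is at most $0$ for $x\in A$, and it is finite exactly when $T(\{x\})\subseteq T(A)$.

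\begin{definition}
A DMC is \emph{wild} if all of the following hold, and \emph{tame} otherwise.
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item There are sets $A_0,A_1$ with $T(A_0)\cap T(A_1)=\emptyset$, and an input $x_*$ such that $T(\{x_*\})$ lies in $T(A_0)\cup T(A_1)$ and meets both.
\item Some slack is positive and finite.
\item Some slack is negative.
\end{enumerate}
\end{definition}

\subsection{Probabilistic Automata}

A \emph{probabilistic automaton} consists of a finite state set, an initial state, a set of accepting states, and a rational stochastic matrix for each letter of a finite alphabet. The acceptance probability of a word is the probability of being in an accepting state after its matrices have been applied in order.

\begin{theorem}[\cite{CL}, {\cite[Sec.~3]{MHC}}]\label{thm:pfa}
No algorithm can distinguish probabilistic automata that accept some word with probability greater than $2/3$ from those that accept every word with probability at most $1/3$.
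\end{theorem}

\section{Main Results}\label{sec:main}

We begin with a criterion that is valid for every input-driven FSC. Its sufficiency is the usual dual bound \cite{VA}, \cite{Tha}. The point is that one explicit test distribution always settles the question.

\begin{theorem}\label{thm:crit}
Let $\mu$ be an optimal input and let $s\in\sS_\mu$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $C=R$.
\item $D(W_\bp\|Q_s^n)\le nR$ for all $n$ and all closed paths $\bp$ of length $n$ from $s$.
\item $\limsup_n\frac1n\max_\bp D(W_\bp\|Q_s^n)\le R$, where the maximum is over all paths of length $n$ from $s$.
\end{enumerate}
The same holds with $\Cfb$ in place of $C$ and strategies in place of paths.
\end{theorem}

With feedback, the criterion can be checked.

\begin{theorem}\label{thm:fb}
For a rational input-driven FSC, $2^R$ is algebraic. There is an algorithm that, given such a channel, computes $2^R$ exactly and decides whether $\Cfb=R$.
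\end{theorem}

Without feedback, there is a dichotomy.

\begin{theorem}\label{thm:dich}
Fix a DMC $W$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $W$ is tame, then under every constraint, $C=R$ if and only if $\Cfb=R$. Hence, if $W$ is also rational, it is decidable whether a given constraint has $C=R$.
\item If $W$ is wild, then no algorithm decides whether a given mixing constraint of finite type has $C=R$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a rational DMC, tightness is therefore undecidable if and only if there is even one constraint with $R=C<\Cfb$. If there is none, Theorem~\ref{thm:fb} decides tightness. If there is one, the channel is wild by part (a).
\end{remark}

The classification is easy to apply:
\begin{itemize}[leftmargin=*]
\item Condition (W1) needs three inputs, two of which have no common output. So all binary-input DMCs are tame, as are all DMCs whose zero-error capacity is zero.
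\item A binary-output DMC is wild exactly when its rows include $(1,0)$, $(0,1)$ and $(1-\gamma,\gamma)$ for some $0<\gamma<1$. This is what (W1) says for binary outputs. Calling these inputs $0,1,\star$, we then have $\sigma(1,\{\star\})=\log(1/\gamma)$ and $\sigma(\star,\{0,1\})=-h_b(\gamma)$, which give (W2) and (W3).
\end{itemize}

Let $W^\star$ be this three-input channel with $\gamma=1/2$. It transmits $0$ and $1$ without error, and turns $\star$ into a fair bit.

\begin{corollary}\label{cor:thr}
For the channel $W^\star$, no algorithm decides, given a constraint of finite type and a rational number $r$, whether $C>r$. Moreover, there is no computable function $\varepsilon:\mathbb N\to\mathbb Q_{>0}$ such that $C>R$ implies $C\ge R+\varepsilon(|\sS|)$ for all such constraints.
\end{corollary}

\section{DP Formulation}\label{sec:DP}

In this section, $\mu$ is a fixed optimal input. We show that if $C=R$, the divergences in Theorem~\ref{thm:crit} are the total rewards of a finite control problem.

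\subsection{Observability}

A \emph{block} is a path, or a strategy whose final state does not depend on the outputs. For a law $\nu$ on blocks $B$ of length $n$, with initial state $S_0$, put $\Psi(\nu)=I(B;Y^n|S_0)$. The next lemma is the bound of \cite{RK} applied to blocks.

\begin{lemma}\label{lem:block}
If the initial and final states have the same law under $\nu$, then $\Psi(\nu)\le n\Cfb$. If, in addition, $\nu$ charges only paths, then $\Psi(\nu)\le nC$.
\end{lemma}
\begin{proof}
Draw $B_1$ from $\nu$, and draw each $B_{j+1}$ from $\nu$ conditioned to start where $B_j$ ends. If $Y_{(j)}$ is the output of $B_j$, then
\begin{align*}
I(B^k;Y^{nk}|S_0)&\ge\sum_{j=1}^k I(B_j;Y_{(j)}|B^{j-1},S_0)\\
&=k\Psi(\nu).
\end{align*}
The left side is at most $\max_s\Cfb_{nk}(s)$, and at most $C_{nk}$ in the case of paths. Divide by $k$ and let $k\to\infty$.
\end{proof}

Let $\mu^{(n)}$ be the law of $n$ consecutive edges of the stationary chain defined by $\mu$. Given $S_{t-1}$, the output $Y_t$ is independent of $(S_0,Y^{t-1})$. Expanding $H(Y^n|S_0)$ by the chain rule therefore gives
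\begin{equation}\label{eq:cons}
\Psi(\mu^{(n)})=nR+\sum_{t=1}^n I(S_{t-1};Y_t|Y^{t-1},S_0).
\end{equation}
This is the conservation law of \cite{MM}, and the sum is the forward term that is dropped in \cite{RK}.

\begin{definition}
The input $\mu$ is \emph{observable} if there are a partition $\sV$ of $\sS_\mu$, with $[s]$ denoting the class of $s$, and a map $g:\sV\times\sY\to\sV$ such that
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item $q_s$ depends only on $v=[s]$, so that we may write $q_v$;
\item $[f(s,x)]=g([s],y)$ whenever $\mu(s,x)W_{s,x}(y)>0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:obs}
If $C=R$, then $\mu$ is observable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block}, every term of the sum in \eqref{eq:cons} vanishes. Call two states \emph{twins} if they are the ends of two paths in the support of $\mu$ that have the same start, the same length (possibly zero), and a common possible output sequence. The vanishing of the sum says that twins have the same $q_s$. Let $\sV$ be the partition generated by the twin relation. Then (O1) holds.

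Let $s,s'$ be in one class, and take support edges out of $s$ and $s'$ that can both produce $y$. Join $s$ to $s'$ by a chain of twins. All states of the chain have the same output law, so each has a support edge that can produce $y$. The ends of these edges again form a chain of twins. Hence the class of the end depends only on $[s]$ and $y$, which gives (O2). Where $q_v(y)=0$, define $g(v,y)$ arbitrarily.
\end{proof}

\subsection{The Control Problem}\label{sec:control}

Suppose that $\mu$ is observable, and fix $s\in\sS_\mu$. Put $V_0=[s]$ and $V_t=g(V_{t-1},Y_t)$. By (O1) and (O2), $Q_s^n(y^n)=\prod_t q_{v_{t-1}}(y_t)$. For every strategy $\phi$ from $s$, the chain rule gives
\begin{equation}\label{eq:reward}
D(W_\phi\|Q_s^n)=\E_\phi\sum_{t=1}^n D(W_{S_{t-1},X_t}\|q_{V_{t-1}}).
\end{equation}
This is the total reward of a DP with state $(S_{t-1},V_{t-1})$, action $X_t$ and disturbance $Y_t$. Call a pair $(s',v)$ \emph{reachable} if some path from $s$, with one of its possible outputs, leads to it. Strategies visit only reachable pairs.

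If a reachable pair has an action with infinite reward, then some closed path has infinite divergence, and Theorem~\ref{thm:crit} gives $C>R$.

\subsection{Bellman Equation}

We need the Bellman equation for $R$ only on the support of $\mu$.

\begin{lemma}\label{lem:bell}
There is a function $h:\sS_\mu\to\mathbb R$ such that, with $\rho=R$,
\begin{equation}\label{eq:bell}
D(W_{s,x}\|q_s)+h(f(s,x))=\rho+h(s)
\end{equation}
whenever $\mu(s,x)>0$. Conversely, any circulation that satisfies \eqref{eq:bell} on its support, for some $h$ and $\rho$, has $\cI=\rho$.
\end{lemma}
\begin{proof}
The converse follows by averaging \eqref{eq:bell}. On positive vectors with the same support as $\mu$, the function $\sum\mu(s,x)D(W_{s,x}\|q_s)$ is smooth, with partial derivatives $D(W_{s,x}\|q_s)$. The law $\mu$ maximizes it subject to the linear conditions of flow balance and total mass one. Lagrange multipliers give \eqref{eq:bell}, and the converse gives $\rho=R$.
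\end{proof}

\section{Input-Constrained Channels}\label{sec:ex}

\subsection{$(d,k)$-RLL Constraints}

For $0\le d<k\le\infty$, the state of the $(d,k)$-RLL constraint is the current number of trailing zeros, capped at $d$ if $k=\infty$. A $1$ is permitted at states $s\ge d$, and a $0$ is permitted unless $s=k$. The next theorem shows that the explicit bounds of \cite{RK} and \cite{ZW} are strict in every nondegenerate case.

\begin{theorem}
Let $W$ be a binary-input DMC whose two rows are different and have a common possible output. Then $C>R$ for every $(d,k)$-RLL constraint with $(d,k)\ne(0,\infty)$.
\end{theorem}
\begin{proof}
A circulation that charges every edge has $\cI>0$, so $R>0$. An optimal input $\mu$ therefore uses both inputs at some state, and $0\in\sS_\mu$. Suppose that $C=R$, so that $\mu$ is observable.

As the two inputs have a common output, (O2) shows that $g(v,\cdot)$ is constant on the support of $q_v$. Start $\mu$ at state $0$. Then $v_t=[S_t]$ is non-random and is a function of $v_{t-1}$. Since $W_0\ne W_1$, the law $q_s$ determines $\mu(1|s)$. So the inputs are independent, and $a_t=P(X_t=1)$ is a function of $v_{t-1}$.

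Let $\tau$ be the first time with $a_\tau>0$. Then $v_\tau=[0]=v_0$. Hence $a_t=a_\tau$ at multiples of $\tau$, and $a_t=0$ elsewhere. The input is not deterministic, so $a_\tau<1$. All-zero words of every length then have positive probability, which forces $k=\infty$. Along these words the state is eventually constant, and hence so are $v_t$ and $a_t$. Thus $\tau=1$, which forces $d=0$.
\end{proof}

\subsection{A Constraint with $R=C<\Cfb$}

On $W^\star$, permit all concatenations of the six words
\[
00{\star}{\star},\quad 11{\star}{\star},\quad 0100,\quad 1000,\quad {\star}000,\quad {\star}100 .
\]
Choosing uniformly among the first four gives $\cI=1/2$. The resulting output law $Q$ puts mass $1/16$ on each word beginning with $00$ or $11$, and mass $1/4$ on each of $0100$ and $1000$. All six input words have divergence exactly $2$ from $Q$. For example, ${\star}000$ has divergence $\frac12\log8+\frac12\log2$. Hence $C=R=1/2$.

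With feedback, the encoder can send $\star$, repeat the bit that was received, and send $00$. This strategy has divergence $3$, so $\Cfb>1/2$ by Theorem~\ref{thm:crit}.

In this example, the input $\star$ makes the predictor toss a coin whose outcome the encoder cannot see. The proof of Theorem~\ref{thm:dich}(b) uses such tosses to run an automaton.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:crit}}

Extending a path cannot decrease its divergence, so (ii) and the closing property give (iii). Since $C_n(s)\le\max_\bp D(W_\bp\|Q_s^n)$ and $C\ge R$, (iii) gives (i).

Assume (i), and let $\bp$ be a closed path of length $n$ from $s$. For $0<\eta<1$, let $\nu=(1-\eta)\mu^{(n)}+\eta\delta_\bp$. Its initial and final states have the same law, so $\Psi(\nu)\le nR$ by Lemma~\ref{lem:block}. Let $Q_{\eta,s'}$ be the law of $Y^n$ given $S_0=s'$ under $\nu$. Then
\begin{align*}
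\Psi(\nu)&=(1-\eta)\,\E_{\mu^{(n)}}D(W_B\|Q_{\eta,S_0})+\eta D(W_\bp\|Q_{\eta,s})\\
&\ge(1-\eta)nR+\eta D(W_\bp\|Q_{\eta,s}),
\end{align*}
by \eqref{eq:golden} applied to blocks, and by \eqref{eq:cons}. Hence $D(W_\bp\|Q_{\eta,s})\le nR$. As $\eta\to0$, we have $Q_{\eta,s}\to Q_s^n$ because $\mu(s)>0$. Lower semicontinuity of $D$ now gives (ii).

A closed strategy is also a block, so the same argument proves the feedback statement.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fb}}

Let $m$ be a common denominator of the transition probabilities. With $\lambda=2^\rho$ and $\xi_s=2^{h(s)}$, equation \eqref{eq:bell} for an edge $e=(s,x)$ becomes
\[
\xi_{f(e)}^m\prod_y W_e(y)^{mW_e(y)}=(\lambda\xi_s)^m\prod_y q_s(y)^{mW_e(y)},
\]
where the products are over the support of $W_e$. Consider all triples $(\mu,\xi,\lambda)$ with $\xi,\lambda>0$ in which $\mu$ is a circulation with strongly connected support and these equations hold on that support. They form a semialgebraic set defined over $\mathbb Q$. By Lemma~\ref{lem:bell} and \eqref{eq:R}, the largest value of $\lambda$ on this set is $2^R$, and any $\mu$ that attains it is an optimal input. The Tarski--Seidenberg algorithm \cite{BPR} therefore computes $2^R$ and an optimal input, with all coordinates algebraic.

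Test this input for observability by trying all partitions. If it is not observable, then $\Cfb\ge C>R$ by Lemma~\ref{lem:obs}. The same conclusion holds if an infinite reward is reachable in the DP of Section~\ref{sec:control}.

In the remaining case, the reachable pairs form a finite Markov decision process with finite rewards and rational transition probabilities. Its optimal $n$-step reward, divided by $n$, converges to the largest long-run average reward of a deterministic stationary policy \cite[Ch.~9]{Put}. By \eqref{eq:reward} and Theorem~\ref{thm:crit}(iii), $\Cfb=R$ exactly when each of these finitely many averages, started from $(s,[s])$, is at most $R$.

The Ces\`aro limit of the powers of a rational stochastic matrix is rational and computable. Each reward is the logarithm of a known positive algebraic number, and hence so is each average. The required comparisons are thus between algebraic numbers, and are decidable.\hfill$\square$

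\subsection{Proof of Theorem~\ref{thm:dich}(a)}

Since $R\le C\le\Cfb$, we assume $C=R$ and prove $\Cfb=R$. Fix an optimal input $\mu$, a function $h$ as in Lemma~\ref{lem:bell}, and a starting state $s_0\in\sS_\mu$. By Section~\ref{sec:DP}, $\mu$ is observable and all reachable rewards are finite. For $s\in\sS_\mu$ and $v'\in\sV$, put
\begin{align*}
A_s&=\{x:\mu(s,x)>0\},\\
A_{s,v'}&=\{x\in A_s:[f(s,x)]=v'\}.
\end{align*}
By (O1) and (O2), with $v=[s]$,
\begin{equation}\label{eq:T}
T(A_{s,v'})=\{y:q_v(y)>0,\ g(v,y)=v'\}.
\end{equation}
These sets depend only on $(v,v')$, and for fixed $v$ they partition the support of $q_v$.

\smallskip\noindent\emph{Step 1: the case in which (W1) fails.}
Let $x$ be permitted at a reachable pair $(s',v)$, and take $s\in v$. The reward is finite, so $T(\{x\})$ lies in the support of $q_v$. If it met two of the sets \eqref{eq:T}, one of them being $T(A_{s,v'})$, then (W1) would hold with $A_0=A_{s,v'}$ and $A_1=A_s\setminus A_0$. So it meets only one, and the next value of $V$ is determined by $(v,x)$.

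The sum in \eqref{eq:reward} is therefore determined by the path $\bp$ that is taken, and it equals $D(W_\bp\|Q^n_{s_0})$. For a closed strategy this path is closed, so the sum is at most $nR$. Theorem~\ref{thm:crit} gives $\Cfb=R$.

\smallskip\noindent\emph{Step 2: if (W2) fails, $h$ is constant on classes.}
If $T(A')=T(A)$, then each $x\in A'$ has finite, hence nonpositive, slack against $A$. This gives $C(A')\le C(A)$. So $C(A)$ depends only on $T(A)$, and by \eqref{eq:T} we may define $\Lambda(v,v')=2^{C(A_{s,v'})}$ using any $s\in v$. Put $\Lambda(v,v')=0$ if $A_{s,v'}$ is empty.

The matrix $\Lambda$ is irreducible. Let $2^{\rho}$ be its Perron root, with right eigenvector $(2^{\tilde h(v)})_v$. For $s\in v$, define the law
\[
\tilde q_s=\sum_{v'}\Lambda(v,v')\,2^{\tilde h(v')-\tilde h(v)-\rho}\,q_{A_{s,v'}}.
\]
Its components have disjoint supports. So, for $x\in A_{s,v'}$,
\begin{equation}\label{eq:tilde}
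D(W_x\|\tilde q_s)+\tilde h(v')=\rho+\tilde h(v)+\sigma(x,A_{s,v'}).
\end{equation}
Consider the Markov input that chooses $v'$ with the weights above, and then draws $x$ from a capacity-achieving law on $A_{s,v'}$. Its output laws are the $\tilde q_s$, and it uses only inputs of slack zero. Lemma~\ref{lem:bell}, applied to a stationary edge law of this input, gives $\rho\le R$.

Now average \eqref{eq:tilde} against $\mu$ and use \eqref{eq:golden}:
\[
R+\sum_s\mu(s)D(q_s\|\tilde q_s)=\rho+\E_\mu\,\sigma(X,A_{S,[f(S,X)]}).
\]
The slacks on the right are nonpositive. It follows that $\rho=R$, that $\tilde q_s=q_s$, and that these slacks all vanish. Comparing \eqref{eq:tilde} with \eqref{eq:bell}, we see that $h(s)-\tilde h([s])$ does not change along support edges. It is therefore constant.

\smallskip\noindent\emph{Step 3: if (W3) fails, $h$ is constant on classes.}
Now $\sigma(x,\sX)=0$ for all $x$. By \eqref{eq:golden}, $I(X;Y|S=s)=r(q_s)$, where $r(q)=C(\sX)-D(q\|q_\sX)$. Averaging \eqref{eq:bell} over $x$ gives the Poisson equation
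\begin{equation}\label{eq:poisson}
R+h(s)=r(q_s)+\sum_x\mu(x|s)h(f(s,x)).
\end{equation}
Under $\mu$, the classes $[S_t]$ form an irreducible Markov chain with kernel $\Pi(v,v')=q_v(\{y:g(v,y)=v'\})$, and the stationary mean of $r(q_v)$ is $R$. The Poisson equation for $\Pi$ and $r(q_v)$ therefore has a solution, which lifts to a solution of \eqref{eq:poisson}. Solutions of \eqref{eq:poisson} are unique up to a constant, by irreducibility. So $h$ is constant on classes.

\smallskip\noindent\emph{Step 4: rewards as slacks.}
Assume that (W2) or (W3) fails, and write $h(v)$ for the value of $h$ on the class $v$. Choose $s\in v$, put $A_v=A_s$, and let
\[
\nu_v(y)=q_v(y)\,2^{R+h(v)-h(g(v,y))}.
\]
By (O2), $\nu_v$ is a positive combination of the rows $W_x$, $x\in A_v$. By \eqref{eq:bell}, $\sum_yW_x(y)\log(W_x(y)/\nu_v(y))=0$ for each of these rows. The optimality condition in Section~\ref{sec:slack} then identifies $\nu_v$ as $2^{C(A_v)}q_{A_v}$. Thus, for every $x\in\sX$,
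\begin{multline}\label{eq:shape}
D(W_x\|q_v)=R+\sigma(x,A_v)\\
+h(v)-\sum_yW_x(y)h(g(v,y)).
\end{multline}
With $\sigma_t=\sigma(X_t,A_{V_{t-1}})$, equation \eqref{eq:reward} becomes
\begin{equation}\label{eq:tele}
D(W_\phi\|Q^n_{s_0})=nR+\E_\phi\Bigl[h(V_0)-h(V_n)+\sum_{t=1}^n\sigma_t\Bigr].
\end{equation}
All the $\sigma_t$ are finite. If (W2) fails, they are nonpositive, and Theorem~\ref{thm:crit}(iii) gives $\Cfb=R$.

\smallskip\noindent\emph{Step 5: the case in which (W3) fails.}
Here all slacks are nonnegative. By \eqref{eq:tele}, it suffices to show that no reachable pair has an action of positive slack. Suppose that one does. Then there is a closed path $\bp$ from $s_0$ whose expected total slack is some $\zeta>0$. Follow $\bp$ by the Markov input $\mu$, generated without feedback, and let $\tau_j$ be the time of the $j$-th subsequent return to $s_0$. Conditionally on the inputs, the path up to $\tau_j$ is closed. Theorem~\ref{thm:crit}(ii) and \eqref{eq:tele} give
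\begin{equation}\label{eq:zeta}
\zeta\le\E\sum_{t\le\tau_j}\sigma_t\le\E\bigl[h(V_{\tau_j})-h(S_{\tau_j})\bigr].
\end{equation}
In particular, the total slack over all time has finite mean.

After $\bp$, the pair $(S_t,V_t)$ is a finite Markov chain. Consider a recurrent class that it enters with positive probability. The slack must vanish on this class, for every input that $\mu$ uses. Under the stationary law of the class, $(S,X)$ has law $\mu$, so \eqref{eq:shape} and \eqref{eq:golden} give
\[
R=\E\,D(W_X\|q_V)=R+\E\,D(q_S\|q_V).
\]
Hence $q_S=q_V$ throughout the class.

On this class, both $V_t$ and $[S_t]$ therefore move with kernel $\Pi$, and they have equal rewards $r$. By \eqref{eq:poisson}, $h(V)-h(S)$ is harmonic on the class, and hence constant. Its stationary mean is zero, since $\Pi$ has only one stationary law. So, almost surely, $h(V_t)=h(S_t)$ for all large $t$. Letting $j\to\infty$ in \eqref{eq:zeta} gives $\zeta\le0$, a contradiction.

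The decidability claim now follows from Theorem~\ref{thm:fb}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dich}(b)}

We first arrange for the automaton to be driven by a coin of arbitrary bias, using a form of von Neumann's procedure \cite{vN}.

\begin{lemma}\label{lem:coin}
From a probabilistic automaton, one can compute a finite set $\sU\ni u_0,\top$, an alphabet $\Sigma\ni\#$ whose size is a power of two, and a map $\Delta:\sU\times\Sigma\times\{0,1\}\to\sU$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The letter $\#$ always leads to $u_0$, and all other letters leave $\top$ fixed.
\item Fix $0<\gamma<1$. For a word $w$ without $\#$, let $\pi(w)$ be the probability of being at $\top$ after reading $w$ from $u_0$, when the third arguments of $\Delta$ are independent Bernoulli$(\gamma)$ bits. Then $\sup_w\pi(w)$ equals the supremum of the acceptance probabilities of the automaton.
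\end{enumerate}
\end{lemma}
\begin{proof}
Let $m\ge2$ be a common denominator of the automaton's probabilities. Each of its transitions is then a function of the state, the letter, and a uniform element of $\{1,\ldots,m\}$. Let a \emph{die} be the finite machine that reads bits in groups of $m$, stops at the first group containing exactly one $1$, and displays the position of that $1$. It stops within $j$ bits with a probability $\omega_j$ that tends to $1$. Given that it has done so, its display is uniform.

Let $\sU$ consist of all pairs (automaton state, die state), together with $\top$ and $\bot$. Let $u_0$ be the initial pair. The states $\top$ and $\bot$ are fixed by every letter except $\#$. On pairs, the letters other than $\#$ act as follows.
\begin{itemize}[leftmargin=*]
\item The letter $\mathsf{roll}$ feeds the current bit to the die.
\item A letter of the automaton makes the transition selected by the display and restarts the die. If the die has not stopped, it leads to $\bot$.
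\item The letter $\mathsf{end}$ leads to $\top$ if the automaton state is accepting, and to $\bot$ otherwise.
\end{itemize}
Add copies of $\mathsf{roll}$ to make $|\Sigma|$ a power of two.

If $w$ does not contain $\mathsf{end}$, then $\pi(w)=0$. Otherwise, let $b_1,\ldots,b_n$ be the automaton letters before the first $\mathsf{end}$, with $j_i$ rolls immediately before $b_i$. Then $\pi(w)$ is $\prod_i\omega_{j_i}$ times the acceptance probability of $b_1\cdots b_n$. This proves (ii).
\end{proof}

\noindent\emph{Step 1: constants.}
Let $W$ be wild. Take $A_0,A_1,x_*$ from (W1), and put $A_*=A_0\cup A_1$. By (W2) and (W3), choose $x_\pm$ and $A_\pm$ with
\[
\alpha=\sigma(x_+,A_+)\in(0,\infty),\qquad\beta=-\sigma(x_-,A_-)>0 .
\]
Replace each of $A_*,A_+,A_-$ by the support of one of its capacity-achieving input laws, and shrink $A_0,A_1$ accordingly. This changes none of the quantities $C(A)$, $q_A$, $T(A)$ for these three sets, nor $T(A_0)$ or $T(A_1)$. Every member of each of the three sets now has slack zero against it. In particular, $x_-\notin A_-$. Also $x_*\notin A_*$, by (W1).

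Put $\kappa=\sigma(x_*,A_*)$, which is finite, and $\gamma=W_{x_*}(T(A_1))\in(0,1)$. Choose an integer $M\ge1$ such that $\delta=M\beta-\kappa\ge\alpha$, and let $J=\lceil2\delta/\alpha\rceil$. Then
\begin{equation}\label{eq:J}
\tfrac13J\alpha<\delta\le\tfrac12J\alpha .
\end{equation}
Finally, fix $a_0\in A_0$, $a_1\in A_1$ and $x_0\in A_+$. All of these choices depend only on $W$.

\smallskip\noindent\emph{Step 2: the constraint.}
Given a probabilistic automaton, take $\sU,\Sigma,\Delta$ from Lemma~\ref{lem:coin}. Let $|\Sigma|=2^k$, and number the elements of $\sU$ from $1$ to $N$. Encode the letters $\ell\in\Sigma$ by distinct words $\langle\ell\rangle\in\{a_0,a_1\}^k$. These words can be recovered from the output without error.

Input sequences are concatenations of \emph{frames}, each leading from one \emph{node} in $\sU\cup\{\mathsf b\}$ to another, where $\mathsf b$ is a new node. In the patterns below, a set stands for any one of its elements, and an exponent denotes a number of consecutive positions. If $u$ is the $i$-th element of $\sU$, put
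\[
\mathrm{tag}(u)=x_-^{(i-1)M}A_-^M\,x_-^{(N-i)M}.
\]
The \emph{regular frames} at $u$ with letter $\ell$ are the words
\begin{align*}
&\mathsf m\ \langle\ell\rangle\ A_*\ \mathrm{tag}(u)\ x_+^JA_+^J&&\text{if }u\ne\top,\\
&\mathsf m\ \langle\ell\rangle\ A_*\ \mathrm{tag}(u)\ A_+^Jx_0^J&&\text{if }u=\top.
\end{align*}
We call the position of $A_*$ the \emph{coin position}. If the symbol there lies in $A_c$, where $c\in\{0,1\}$, the frame leads to $\Delta(u,\ell,c)$. The \emph{blind frame} with letter $\ell$ is the single word
\[
\mathsf m\ \langle\ell\rangle\ x_*\ x_-^{NM}\ x_+^Jx_0^J .
\]
It is permitted only at $u_0$ and at $\mathsf b$. It leads to $u_0$ if $\ell=\#$, and to $\mathsf b$ otherwise.

To every frame with letter $\#$, append one extra symbol $a_1$. The marker is $\mathsf m=a_1a_0^Ka_1$, where $K$ exceeds the length of the rest of any frame. The frame length $L_\ell$ thus equals some $L$ for $\ell\ne\#$, and equals $L+1$ for $\ell=\#$.

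To form the state graph, attach to each node the prefix tree of its frames, identify each leaf with the node to which its frame leads, and keep the part reachable from $u_0$. This graph is computable from the automaton. It is strongly connected because of $\#$. It is mixing because it has closed paths of the coprime lengths $L+1$ and $2L+1$.

The constraint is also of finite type. The word $a_0^K$ occurs only in markers, so any $2(L+1)$ consecutive inputs contain a complete frame whose position can be recognized. This frame determines the node to which it leads. Indeed, its coin position shows whether it is blind, and the tag of a regular frame reveals $u$ because $x_-\notin A_-$. The remaining inputs then determine the state.

\smallskip\noindent\emph{Step 3: the value of $R$.}
Let $F=C(A_*)+MC(A_-)+JC(A_+)$. Define $\rho$ by requiring that the numbers $\theta_\ell=2^{F-\rho L_\ell}$ sum to $1$. Let $\mu$ be the stationary Markov input that uses only regular frames, draws the letter from $\theta$, and draws each free symbol independently from the chosen capacity-achieving law of its set. Its support is strongly connected.

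Assign a law $\tilde q_s$ to every state as follows. Inside $\langle\ell\rangle$, use the mixture of $W_{a_0}$ and $W_{a_1}$ given by the conditional law of the next symbol under $\theta$. At a coin position, use $q_{A_*}$. Elsewhere, use $q_A$, where $A$ is the set of permitted inputs. On $\sS_\mu$, these are the output laws of $\mu$.

Along a regular frame, the divergences $D(W_x\|\tilde q_s)$ add up to $\log(1/\theta_\ell)+F=\rho L_\ell$. Along a blind frame, they add up to
\[
\log(1/\theta_\ell)+C(A_*)+\kappa\le\rho L_\ell ,
\]
since $\kappa<M\beta\le MC(A_-)$. Every circulation is a mixture of uniform laws on cycles, and every cycle is made of whole frames. By \eqref{eq:golden}, every circulation has $\cI\le\rho$, with equality for $\mu$. So $R=\rho$ and $\mu$ is an optimal input, whatever the automaton may be.

\smallskip\noindent\emph{Step 4: the divergence of a closed path.}
Write the regular frames at $u$ with letter $\ell$ as a product of sets $\prod_jB_j(u,\ell)$, where fixed symbols are singletons. Then $\sum_jC(B_j(u,\ell))=F$.

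Let $\bp$ be a closed path of length $n$ from $u_0$, with frame letters $\ell_1,\ell_2,\ldots$, and let $y^n$ be one of its possible outputs. Define $c_i$ by requiring that the $i$-th coin output lie in $T(A_{c_i})$. Put $\hat u_0=u_0$ and $\hat u_i=\Delta(\hat u_{i-1},\ell_i,c_i)$. Under $\mu$, the output reveals each letter and each $c_i$, and hence each node. Therefore
\[
Q^n_{u_0}(y^n)=\prod_i\theta_{\ell_i}\prod_jq_{B_j(\hat u_{i-1},\ell_i)}(y_{i,j}),
\]
where $y_{i,j}$ is the $j$-th output of the $i$-th frame. If $x_{i,j}$ is the corresponding input, the chain rule gives
\begin{equation}\label{eq:sum}
D(W_\bp\|Q^n_{u_0})-nR=\sum_i\E\sum_j\sigma\bigl(x_{i,j},B_j(\hat U_{i-1},\ell_i)\bigr).
\end{equation}

Blind frames come in \emph{runs} that start at $u_0$ and end with the first $\#$, which resets $\hat U$ to $u_0$. By induction, $\hat U$ is the true node whenever that node is not $\mathsf b$. Regular frames therefore contribute $0$ to \eqref{eq:sum}.

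In a blind frame, the coin position has slack $\kappa$ and the tag has total slack $-M\beta$. The next $2J$ positions have total slack $J\alpha$ if $\hat U_{i-1}=\top$, and $0$ otherwise. All other positions have slack $0$. Within a run, the $c_i$ are independent Bernoulli$(\gamma)$ bits. So a blind frame that is preceded in its run by the letters $w$ contributes exactly
\begin{equation}\label{eq:gain}
J\alpha\,\pi(w)-\delta .
\end{equation}

\smallskip\noindent\emph{Step 5: the reduction.}
Suppose that the automaton accepts every word with probability at most $1/3$. Then \eqref{eq:gain} is negative for all $w$, by Lemma~\ref{lem:coin} and \eqref{eq:J}. Theorem~\ref{thm:crit} gives $C=R$.

Suppose instead that it accepts some word with probability greater than $2/3$. Then $\pi(w)>2/3$ for some $w$. For the closed path consisting of blind frames with letters $w\,\mathsf{roll}^j\#$, the quantity \eqref{eq:sum} is at least
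\[
-|w|\delta+(j+1)\bigl(\tfrac23J\alpha-\delta\bigr).
\]
By \eqref{eq:J}, this is positive for large $j$, so $C>R$. An algorithm that decides whether $C=R$ would thus contradict Theorem~\ref{thm:pfa}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:thr}}

Apply the construction to $W^\star$, with $A_*=A_-=\{0,1\}$, $x_*=x_-=\star$, $A_+=\{\star\}$ and $x_+=1$. Omit the extra symbol from the frames with letter $\#$, since it served only to make the constraint mixing. All frames now have length $L$, and $R=(k+1+M)/L$ is a computable rational number. Taking $r=R$ proves the first claim.

If a function $\varepsilon$ as in the second claim existed, then computing $C$ to within $\varepsilon(|\sS|)/3$ by \eqref{eq:approx} would decide whether $C>R$ for these constraints.\hfill$\square$

\section{Conclusions and Future Work}\label{sec:conc}

We characterized the strongly connected input-driven FSCs for which the reverse directed information bound is the capacity. For rational channels, equality with the feedback capacity is decidable. For a rational DMC with a varying constraint, equality with the non-feedback capacity is decidable if the DMC is tame, and undecidable if it is wild.

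The dichotomy concerns the comparison of $C$ with $R$. It leaves open whether the capacity of a constrained tame channel, such as the BSC or the BEC, can be compared with an arbitrary rational number. It would also be useful to know the complexity of deciding whether $\Cfb=R$, since the algorithm given here makes no attempt at efficiency.

\end{document}
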